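# Rényi Pufferfish Privacy for Markov Chains: Wasserstein Sensitivities Are Mixing Times

Claude

*Autonomous unpublished manuscript*

## Abstract

General Pufferfish mechanisms calibrate their noise to a Wasserstein distance between the laws of a query under two secrets. The $\infty$-Wasserstein distance gives the strongest guarantee but looks pessimistic, which has motivated $\delta$-approximate and $p$-Wasserstein relaxations. We determine the worst-case value of all three sensitivities, up to universal constants, for every finite Markov prior. The first is the uniform mixing time of the chain. The two relaxations are equivalent when $\delta=16^{-p}$, and they interpolate between the uniform and total variation mixing times. It follows that every differentially private algorithm is Pufferfish private with a group size that does not grow with the length of the chain. We also obtain the optimal Gaussian noise level and privacy amplification by iteration for Markov data. The main tool is a coupling under which two copies of a chain differ only in one short window, placed at random.

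## 1. Introduction

Differential privacy (DP) does not by itself limit what can be inferred about a record from other records that are correlated with it. Pufferfish privacy (Kifer & Machanavajjhala, 2014) addresses this by comparing the outputs of a mechanism under a prior conditioned on two competing secrets. Song et al. (2017) showed that it is achieved by Laplace noise scaled to an $\infty$-Wasserstein distance.

Pierquin et al. (2024) introduced Rényi Pufferfish privacy and extended this idea to general noise with their General Wasserstein Mechanism (GWM). Since rare events can make $W_\infty$ large, they also gave two relaxations. One discards an event of probability $\delta$, as in Chen & Ohrimenko (2023). The other uses $W_p$ (see also Ding et al., 2026).

This leaves a basic question. *How large are these three sensitivities for a Markov chain, and how much do the relaxations gain?* The bounds of Pierquin et al. (2024) for weakly dependent data and for noisy iterations grow with the number $n$ of records, even for a two-state chain. Coalescing couplings bound the expected number of records affected by a secret (Marton, 1996; Paulin, 2015). Deng & Vidyashankar (2026) use such couplings to obtain privacy in total variation. However, coalescence can take arbitrarily long, so this approach does not control $W_\infty$.

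Other work on Markov priors avoids Wasserstein distances. The Markov Quilt Mechanism (Song et al., 2017; Song & Chaudhuri, 2017) and its generalization by Bai et al. (2026) convert $\varepsilon$-DP into $(b\varepsilon+a(b))$-Pufferfish privacy, where $a(b)$ measures the influence of the secret outside $b$ fixed records. The term $a(b)$ typically stays positive, which costs a logarithmic factor for small $\varepsilon$. Ghosh & Kleinberg (2017) obtain a bound linear in $\varepsilon$ under a Dobrushin-type condition, which excludes strongly correlated neighbors. These conversions start from pure DP.

Our contributions are the following.

- We show that the worst-case sensitivity of the GWM lies between $\tau_0/24$ and $6\tau_0$, where $\tau_0$ is the uniform mixing time. The chain need not be stationary, homogeneous or reversible, and the lower bound is attained by a counting query.
- We characterize the $\delta$-approximate and $W_p$ sensitivities in the same way, for all $\delta\le1/16$ and all $p\in[1,\infty]$. A single coupling is optimal up to constants for all of them.
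- We convert pure, approximate and concentrated DP into Pufferfish privacy, with adaptive composition and with no additive term in the pure and concentrated cases. We prove that the resulting Gaussian noise level cannot be lowered by more than a constant factor.
- We extend the privacy amplification by iteration bound of Feldman et al. (2018) to Markov data.

The upper bounds rest on a coupling that does not try to make the two chains meet early. The place where they differ is unbounded, but the number of differences is not. The lower bounds follow an idea of Hermon & Peres (2018), who characterized $L_2$ mixing of reversible chains through escape from small sets. We let the sets move with time, which removes their need for reversibility and for a maximal inequality. Together the two bounds give what is, to our knowledge, the first characterization of the uniform mixing time by a coupling.

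Proofs are given in the appendix.

## 2. Pufferfish Privacy with Markov Priors

Throughout, $X=(X_1,\dots,X_n)\sim\theta$ is a Markov chain on a finite alphabet, and is not almost surely constant. We write $\pi_t$ for the law of $X_t$. States at time $t$ always range over the support of $\pi_t$. We write $P_{s,t}(x,\cdot)$ for the law of $X_t$ given $X_s=x$, both for $t\ge s$ and for $t<s$.

The secrets are $s_i^a=\{X_i=a\}$, the secret pairs are $(s_i^a,s_i^b)$, and $\mu_i^a$ is the law of $X$ given $s_i^a$. We state results for one prior. For a class $\Theta$ of Markov priors, replace each mixing time by its maximum over $\Theta$.

**Definition 2.1** (Kifer & Machanavajjhala, 2014; Pierquin et al., 2024). A mechanism $\mathcal M$ is $(\alpha,\varepsilon)$-Rényi Pufferfish private (RPP) if, for every secret pair,
$$D_\alpha\big(P(\mathcal M(X)\mid s_i^a),\,P(\mathcal M(X)\mid s_i^b)\big)\le\varepsilon .$$
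It is $(\varepsilon,\delta)$-Pufferfish private (PP) if $P(\mathcal M(X)\in B\mid s_i^a)\le e^\varepsilon P(\mathcal M(X)\in B\mid s_i^b)+\delta$ for every secret pair and event $B$.

**Definition 2.2** (Sensitivities). Let $f$ be a query with values in a normed space, and let $\Delta(f)$ be its DP sensitivity to the replacement of one record. For each secret pair, consider the laws of $f$ under $\mu_i^a$ and $\mu_i^b$.

- $\Delta_{W_p}(f)$ is the largest $W_p$ distance between two such laws. The GWM uses $\Delta_G(f)=\Delta_{W_\infty}(f)$.
- $\Delta_{G,\delta}(f)$ is the least $z$ such that each such pair of laws has a coupling $(U,V)$ with $P(\|U-V\|>z)\le\delta$.

A *counting query* has the form $f(x)=\sum_t\mathbf 1\{x_t\in A_t\}$, so that $\Delta(f)\le1$.

We measure mixing by the lag after which a record is a $(\log\frac32,\delta)$-locally private view of another record.

**Definition 2.3** (Mixing profile). For $m\ge1$, let
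$$d(m)=\max\big[P_{s,t}(x,B)-\tfrac32P_{s,t}(x',B)\big],\qquad \bar d(m)=\max\big[P_{s,t}(x,B)-P_{s,t}(x',B)\big].$$
The maxima are over $|s-t|=m$, states $x,x'$ and sets $B$, and both are $0$ for $m\ge n$. For $\delta\in[0,1/16]$, let
$$\tau_\delta=\min\{m\ge1: d(m)\le\delta\},\qquad \tau_*=\tau_{1/16}.$$

Thus $\tau_0$ is a uniform mixing time: at this lag, the transition probabilities from any two states agree within a factor $3/2$. At the other end, $\tau_*$ is comparable to the two-sided total variation mixing time $t_{\rm mix}=\min\{m:\bar d(m)\le1/4\}$.

**Proposition 2.1** (Basic properties).

1. The functions $d$ and $\bar d$ are submultiplicative and non-increasing. In particular, $\tau_{\delta^j}\le j\tau_\delta$ for integers $j\ge1$.
2. $t_{\rm mix}\le\tau_*\le2t_{\rm mix}$.
3. If $|s-t|$ equals $\tau_0$ or $4\tau_*$, then $P_{s,t}(x,y)\ge\frac23\pi_t(y)$ for all $x,y$.

**Running example.** The *sticky chain* has $q\ge2$ states and a uniform start. At each step it is redrawn uniformly with probability $\gamma\in(0,1/2]$, and otherwise it keeps its value. With $r=(1-\gamma)^m$ and $m<n$, we have $d(m)=\big(r-\frac{1-r}{2q}\big)_+$. Hence, for large $n$,
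$$\tau_\delta=\left\lceil \frac{\log\frac{1+2q}{1+2q\delta}}{\log\frac1{1-\gamma}}\right\rceil\asymp\frac{\log\min(q,1/\delta)}{\gamma},$$
where $\asymp$ denotes equality up to universal constant factors.

## 3. The Sensitivity of the General Wasserstein Mechanism

To bound $\Delta_G$, we look for a coupling $(X,X')$ of $\mu_i^a$ and $\mu_i^b$ whose Hamming distance $N=\#\{t:X_t\ne X'_t\}$ is bounded almost surely.

A step-by-step construction cannot give a bound independent of $n$. Suppose each copy of the sticky chain moves with the correct law given the joint past. Then distinct states remain distinct with probability at least $1-\gamma$ at every step. Our coupling therefore looks at the whole trajectory.

**Lemma 3.1** (One-window coupling). *Fix the transition kernels of a finite Markov chain $(Y_t)_{0\le t\le h}$ and an integer $\ell\ge1$. Suppose that for each $k\ge1$ with $k\ell\le h$ there is a distribution $\lambda_k$ such that*
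$$P(Y_{k\ell}=y\mid Y_{(k-1)\ell}=x)\ge\tfrac23\lambda_k(y)\quad\text{for all }x,y.$$
*Let $\nu,\nu'$ be initial distributions with $\nu\le2\nu'$ and $\nu'\le2\nu$. Then the chains started from $\nu$ and $\nu'$ can be coupled, together with a random integer $J\ge0$ with $\mathbb EJ\le2$, so that almost surely*
$$Y_t=Y'_t\quad\text{whenever }|t-J\ell|\ge\ell .$$

We apply the lemma on each side of the secret.

**Theorem 3.1** (Bounded coupling). *Each pair $\mu_i^a,\mu_i^b$ has a coupling with $N\le6\tau_0-3$ almost surely. Moreover, all disagreements occur before time $i+(J+2)\tau_0$, for a random integer $J\ge0$ with $\mathbb EJ\le2$.*

For the converse, we use the fact that small sensitivity forces the chain to leave rare sets quickly. Define
$$S(T,\eta)=\max P\big(X_t\in A_t\text{ for all }t\in I\mid X_s=x\big).$$
The maximum is over $s$ and $x$, over the intervals $I=\{s+1,\dots,s+T\}$ and $I=\{s-T,\dots,s-1\}$ contained in $\{1,\dots,n\}$, and over sets with $\pi_t(A_t)\le\eta$. It is $0$ if no such interval exists.

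**Lemma 3.2** (Escape implies mixing). *Let $c\ge1$ and $\delta\in[0,1/16]$. Suppose that $S(T,\eta)\le(c\eta+\delta)^2$ for all $\eta>0$, and that $\bar d(T')\le1/(39c)$. Then $\tau_\delta\le2T+T'$.*

**Theorem 3.2** (Sensitivity of the GWM). *Every query satisfies $\Delta_G(f)\le(6\tau_0-3)\Delta(f)$. Some counting query satisfies $\Delta_G(f)\ge\tau_0/24$.*

For the sum query on the binary sticky chain, this gives $\Delta_G=O(1/\gamma)$, whereas group privacy gives $n$. Proposition 6.1 of Pierquin et al. (2024) compares the prior with the product of its marginals. For fixed $\gamma$ its bound is at least of order $\sqrt n$, because the two standard deviations of the sum differ by that much.

The theorem also has a purely probabilistic form. Let $P$ be an irreducible aperiodic transition matrix on at least two states, with stationary law $\pi$ and time reversal $P^*$. Let
$$t_\infty=\min\Big\{t:\max_{x,y}\big|P^t(x,y)/\pi(y)-1\big|\le\tfrac12\Big\}.$$
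Let $\kappa(P)$ be the least $K$ such that the infinite trajectories from any two states can be coupled to differ at no more than $K$ times, almost surely.

**Corollary 3.1** (Uniform mixing by coupling). *We have $t_\infty/48\le\max\{\kappa(P),\kappa(P^*)\}\le9t_\infty$.*

## 4. The Gain from Relaxing the $W_\infty$ Constraint

We now turn to the two relaxations. By applying Lemma 3.1 at doubling time scales, we obtain one coupling that serves every $\delta$.

**Theorem 4.1** (A coupling for all scales). *Each pair $\mu_i^a,\mu_i^b$ has a coupling such that $P(N>22\tau_\delta)\le\delta$ simultaneously for all $\delta\in[0,1/16]$.*

**Theorem 4.2** (Relaxed sensitivities). *Let $p\in[1,\infty]$ and $\delta=16^{-p}$. Every query satisfies*
$$\Delta_{G,\delta}(f)\le22\,\tau_\delta\,\Delta(f),\qquad \Delta_{W_p}(f)\le24\,\tau_\delta\,\Delta(f).$$
*Some counting query satisfies*
$$\Delta_{G,\delta}(f)\ge\tau_\delta/24,\qquad \Delta_{W_p}(f)\ge\tau_\delta/384 .$$

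The upper bound for $p=1$ is classical (Marton, 1996; Paulin, 2015). The theorem shows that both relaxations reduce the worst-case sensitivity by a factor of order $\tau_0/\tau_\delta$.

For the sticky chain, the worst-case $W_p$ sensitivity is of order $\gamma^{-1}\min(p,\log q)$. On a binary alphabet the relaxations gain only a constant factor, although arbitrarily long runs occur. On a large alphabet they gain up to a factor $\log q$.

## 5. Applications

### 5.1. Conversion from Differential Privacy and Composition

A mechanism is $\rho$-zCDP if its output laws on adjacent datasets satisfy $D_\alpha\le\alpha\rho$ for all $\alpha>1$ (Bun & Steinke, 2016). Our couplings do not depend on the query, so they apply to arbitrary mechanisms.

**Corollary 5.1** (From DP to Pufferfish).

1. *An $\varepsilon$-DP mechanism is $(6\tau_0\varepsilon,0)$-PP. An $(\varepsilon,\delta')$-DP mechanism is $(k\varepsilon,\,ke^{k\varepsilon}\delta'+\delta)$-PP, where $k=22\tau_\delta$ and $\delta\in[0,1/16]$.*
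2. *A $\rho$-zCDP mechanism is $(\alpha,(6\tau_0)^2\alpha\rho)$-RPP for all $\alpha>1$.*
3. *A $\rho$-zCDP mechanism is $(\alpha,(41\tau_*)^2\alpha\rho)$-RPP whenever $\alpha(\alpha-1)\rho\,\tau_*\tau_0\le1/700$.*

Since zCDP composes adaptively, a sequence of adaptively chosen $\rho_j$-zCDP mechanisms is $(\alpha,36\tau_0^2\alpha\sum_j\rho_j)$-RPP.

For a long binary sticky chain, the influence $a(b)$ decays like $e^{-\Theta(\gamma b)}$. The conversion $b\varepsilon+a(b)$ then gives order $(\varepsilon/\gamma)\log(\gamma/\varepsilon)$ for $\varepsilon\ll\gamma$, while the first item gives $O(\varepsilon/\gamma)$.

### 5.2. Optimal Calibration of Gaussian Noise

A large sensitivity could in principle be an artifact of the analysis. We next bound the noise that the Gaussian mechanism actually needs.

**Theorem 5.1** (Gaussian noise level). *Consider the mechanisms $f(X)+\mathcal N(0,\sigma^2)$, where $f$ ranges over counting queries.*

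1. *Let $0<\rho\le1/2$. For all of them to be $(\alpha,\alpha\rho)$-RPP at every order $\alpha>1$, it is necessary that $\sigma\sqrt{2\rho}\ge\tau_0/108$, and sufficient that $\sigma\sqrt{2\rho}\ge6\tau_0$.*
2. *Fix $\alpha>1$ and $0<\varepsilon\le1/2$. For all of them to be $(\alpha,\varepsilon)$-RPP, it is necessary that $\sigma\sqrt{2\varepsilon/\alpha}\ge\tau_*/30$. If $(\alpha-1)\varepsilon\le2\tau_*/\tau_0$, it is sufficient that $\sigma\sqrt{2\varepsilon/\alpha}\ge41\tau_*$.*

The Gaussian GWM gives a guarantee at all orders, and for that guarantee its worst-case calibration is optimal up to a constant. At a single order and a small budget, the total variation mixing time is the right scale.

### 5.3. Privacy Amplification by Iteration

Let $F(\cdot,x)$ be convex, $L$-Lipschitz and $\beta$-smooth for every $x$. Let $\Pi$ be the projection onto a closed convex set, and let $0<\eta\le2/\beta$. Starting from a fixed $W_0$, one pass of noisy stochastic gradient descent computes
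$$W_t=\Pi\big(W_{t-1}-\eta(\nabla F(W_{t-1},X_t)+\xi_t)\big),\qquad \xi_t\overset{iid}{\sim}\mathcal N(0,\sigma^2I),$$
and releases only $W_n$.

**Proposition 5.1** (Amplification for Markov data). *If $\sigma^2\ge48\alpha(\alpha-1)L^2\tau_0$, then*
$$D_\alpha\big(P(W_n\mid s_i^a),P(W_n\mid s_i^b)\big)\le\frac{768\,\alpha L^2\tau_0^2}{\sigma^2(n-i+1)} .$$

This is the bound of Feldman et al. (2018) for independent records, multiplied by $O(\tau_0^2)$. For fixed $i$ and $\tau_0$ it tends to zero as $n$ grows. The bounds of Pierquin et al. (2024) are expressed through the marginal distances $W_\infty(X_t,X'_t)$. For the sticky chain these distances never decay, because the two marginals differ at every time, so those bounds grow linearly in $n$.

## 6. Conclusion

For Markov priors, the three Wasserstein sensitivities used in Rényi Pufferfish privacy are values of a single mixing profile. The coupling behind this fact also transfers DP guarantees, composition and amplification by iteration to correlated sequences. We have not optimized the constants. Our lower bounds concern the sensitivities and the Gaussian mechanism, so other mechanisms may be more accurate. Sharp constants and an analogous characterization for priors on trees are natural next questions.

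## Impact Statement

These results let a curator apply existing DP software to time series and obtain an inferential guarantee. The guarantee covers secrets about single records, and only adversaries whose priors satisfy the assumed mixing bound. Underestimating the mixing time overstates the protection.

---

# Appendix

We use two standard facts throughout. A Markov chain read backwards is a Markov chain. Given $X_i$, the records before and after time $i$ are independent.

## A. Properties of the Mixing Profile (Section 2)

If $u$ lies between $s$ and $t$, the Markov property and Bayes' rule give
$$\frac{P_{s,t}(x,y)}{\pi_t(y)}=\sum_w\frac{P_{s,u}(x,w)\,P_{t,u}(y,w)}{\pi_u(w)} .\tag{1}$$

### A.1. Proof of Proposition 2.1

*Item 1.* This is the known contraction property of hockey-stick divergences (Asoodeh et al., 2020). We include the argument. Take $u$ between $s$ and $t$ with $|s-u|=m$ and $|u-t|=m'$. Put $g=P_{u,t}(\cdot,B)$ and $g_0=\min g$, so that $0\le g-g_0\le g_0/2+d(m')$. Integrating the definition of $d(m)$ over the level sets of $g-g_0$ gives
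$$P_{s,t}(x,B)-g_0\le\tfrac32\big(P_{s,t}(x',B)-g_0\big)+d(m)\big(g_0/2+d(m')\big).$$
Since $d(m)\le1$, we obtain $d(m+m')\le d(m)d(m')$. The same argument with $1$ in place of $3/2$ applies to $\bar d$. Both functions are at most $1$, so they are non-increasing.

*Item 2.* Let $v=P_{s,t}(x,B)$ and $v'=P_{s,t}(x',B)$, with $|s-t|=m$. Adding the inequalities $v\le\frac32v'+d(m)$ and $1-v'\le\frac32(1-v)+d(m)$ yields $\bar d(m)\le(1+4d(m))/5$. Hence $\bar d(\tau_*)\le1/4$. Conversely, $d(2t_{\rm mix})\le\bar d(t_{\rm mix})^2\le1/16$.

*Item 3.* At lag $\tau_0$, average the inequality $P_{s,t}(x,y)\ge\frac23P_{s,t}(x',y)$ over $x'\sim\pi_s$.

At lag $4\tau_*$, we use the argument of Aldous & Diaconis (1987). Let $u$ be the midpoint of $s$ and $t$. Both $P_{s,u}(x,\cdot)$ and $P_{t,u}(y,\cdot)$ are within total variation distance $\bar d(2\tau_*)\le1/16$ of $\pi_u$. By Cauchy–Schwarz, the right side of (1) is at least
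$$\Big(\sum_w\sqrt{P_{s,u}(x,w)P_{t,u}(y,w)}\Big)^2\ge\Big(\sum_w\min\{P_{s,u}(x,w),P_{t,u}(y,w)\}\Big)^2\ge\Big(\frac78\Big)^2>\frac23 .\qquad\square$$

## B. The General Wasserstein Mechanism (Section 3)

### B.1. Proof of Lemma 3.1

Let $R=\lfloor h/\ell\rfloor$. We first couple the skeletons $z=(z_0,\dots,z_R)$, where $z_k$ is the state at time $k\ell$.

Write $Q_k=Q_k(z_{k-1},z_k)$ for the skeleton transition probabilities, and write $\lambda_k=\lambda_k(z_k)$, $\nu=\nu(z_0)$ and $\nu'=\nu'(z_0)$. All products below are pointwise products of functions of $z$. The two skeleton laws are
$$\omega=\nu Q_1\cdots Q_R,\qquad \omega'=\nu'Q_1\cdots Q_R.$$

**Step 1: decomposition.** Put $H_0=\nu-\nu'$ and $H_k=Q_k-\lambda_k$ for $k\ge1$. Define
$$v_k=H_0\cdots H_k\,\lambda_{k+1}\,Q_{k+2}\cdots Q_R\quad(0\le k<R),\qquad v_R=H_0\cdots H_R .$$
Substituting $Q_k=\lambda_k+H_k$ successively for $k=1,\dots,R$ gives
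$$\omega-\omega'=\sum_{k=0}^Rv_k.$$
The variable $z_k$ enters $v_k$ only through $H_k$, and $\sum_{z_k}H_k=0$. Therefore
$$\sum_{z_k}v_k(z)=0\quad\text{for every value of the other coordinates.}\tag{2}$$

**Step 2: a pointwise bound.** For $k\ge1$ we have
$$\lambda_k+3|H_k|\le3Q_k .\tag{3}$$
This is clear where $Q_k\ge\lambda_k$. Elsewhere it is equivalent to the hypothesis $Q_k\ge\frac23\lambda_k$.

We claim that
$$\sum_{j\ge k}|v_j|\le3|H_0\cdots H_k|\,Q_{k+1}\cdots Q_R\qquad(0\le k\le R).$$
The case $k=R$ is trivial. If the claim holds for $k+1$, then
$$\sum_{j\ge k}|v_j|\le|H_0\cdots H_k|\,\big(\lambda_{k+1}+3|H_{k+1}|\big)\,Q_{k+2}\cdots Q_R,$$
and (3) gives the claim for $k$.

The hypothesis on the initial laws says that $3|H_0|\le\nu+\nu'$. The case $k=0$ of the claim thus gives $\sum_k|v_k|\le\omega+\omega'$.

**Step 3: coupling the skeletons.** The function $w=\frac12\big(\omega+\omega'-\sum_k|v_k|\big)$ is nonnegative, and
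$$\omega=w+\sum_kv_k^+,\qquad\omega'=w+\sum_kv_k^- .$$
By (2), the measures $v_k^+$ and $v_k^-$ have the same marginal on the coordinates other than $z_k$. They can therefore be coupled so that only $z_k$ changes. Label this part of the coupling $J=k$. Couple $w$ with itself identically, with label $J=0$. The sum of these parts is a coupling of $\omega$ and $\omega'$.

We have $\sum_{z_0}|H_0|\le2/3$. For $k\ge1$ we have $H_k^-\le\lambda_k/3$, so $\sum_{z_k}|H_k|=2\sum_{z_k}H_k^-\le2/3$. Hence, for $k\ge1$,
$$P(J=k)=\tfrac12\sum_z|v_k(z)|\le\tfrac13(\tfrac23)^k,$$
which gives $\mathbb EJ\le2$.

**Step 4: filling in.** Given the skeleton, the stretches between consecutive skeleton times are independent. The law of each depends only on its two endpoints, and the law of the final stretch depends only on $z_R$. None of these laws involves the initial distribution. Use the same stretch in both copies whenever its endpoints agree. The copies can then differ only at times $t$ with $|t-J\ell|<\ell$. $\square$

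### B.2. Proof of Theorem 3.1

We couple the future and the past of time $i$ independently, and describe the future. If $t=i+\tau_0$ exceeds $n$, use any coupling and set $J=0$.

Otherwise, the laws $\nu=P_{i,t}(a,\cdot)$ and $\nu'=P_{i,t}(b,\cdot)$ agree within a factor $3/2$. By Proposition 2.1(3), Lemma 3.1 applies to $(X_t,\dots,X_n)$ with $\ell=\tau_0$ and $\lambda_k=\pi_{t+k\ell}$. The disagreements from time $t$ onwards then lie at distance less than $\tau_0$ from $i+(J+1)\tau_0$. Draw the records strictly between $i$ and $t$ from their conditional laws given the endpoints.

Altogether, the copies agree outside the interval $\{u:|u-i|<\tau_0\}$ and one window on each side. Each of these three sets has at most $2\tau_0-1$ elements. $\square$

### B.3. Proof of Lemma 3.2

We may assume that $2T+T'<n$, since $\tau_\delta\le n$.

**Step 1: tails of the density.** Let $|s-u|=T$ and $k_x=P_{s,u}(x,\cdot)/\pi_u$. Fix $L>0$, and put $B=\{k_x>L\}$ and $\beta=P_{s,u}(x,B)$. Then $\pi_u(B)\le\beta/L$.

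Suppose $\beta>0$. For each time $r$ from $s$ (excluded) to $u$ (included), let
$$A_r=\{y:P_{r,u}(y,B)>\beta/2\}.$$
Markov's inequality gives $\pi_r(A_r)\le2\pi_u(B)/\beta\le2/L$. Run the chain from $s$ towards $u$, and stop at the first $r$ with $X_r\notin A_r$. If this happens, the conditional probability that $X_u\in B$ is at most $\beta/2$. Hence $\beta\le\beta/2+S(T,2/L)$, and so
$$P_{s,u}(x,\{k_x>L\})\le2(2c/L+\delta)^2 .\tag{4}$$
This also holds when $\beta=0$.

**Step 2: truncation.** Let $L_0=2c/\delta$, with $L_0=\infty$ if $\delta=0$. Write $k_x=k_x'+k_x''$, where $k_x'=k_x\mathbf 1\{k_x\le L_0\}$. Norms and inner products are taken with respect to $\pi_u$.

By (4), $\|k_x''\|_1\le8\delta^2$. For $L\le L_0$, the right side of (4) is at most $32c^2/L^2$. Thus
$$\|k_x'\|_2^2=\int_0^{L_0}P_{s,u}(x,\{k_x'>L\})\,dL\le\int_0^\infty\min(1,32c^2/L^2)\,dL\le12c .$$

**Step 3: combining the two directions.** Let $|s-t|=2T$, with midpoint $u$. Steps 1 and 2 also apply to $\tilde k_y=P_{t,u}(y,\cdot)/\pi_u$. By (1),
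$$\frac{P_{s,t}(x,y)}{\pi_t(y)}=\langle k_x',\tilde k_y'\rangle+\langle k_x',\tilde k_y''\rangle+\langle k_x'',\tilde k_y\rangle .$$
The first term is at most $12c$. The second vanishes if $\delta=0$, and is otherwise at most $8\delta^2L_0=16c\delta\le c$. Since $\sum_y\pi_t(y)\tilde k_y=1$, the third term has mean at most $8\delta^2$ under $y\sim\pi_t$. Hence, for every set $B$,
$$P_{s,t}(x,B)\le13c\,\pi_t(B)+8\delta^2 .\tag{5}$$

**Step 4: contraction.** Let $|r-t|=2T+T'$, and take $s$ between $r$ and $t$ with $|r-s|=T'$. The function $G=P_{r,t}(\cdot,B)$ is the image of $P_{s,t}(\cdot,B)$ under the kernel $P_{r,s}$. By (5),
$$\max G-\min G\le\bar d(T')\big(13c\,\pi_t(B)+8\delta^2\big)\le\tfrac13\pi_t(B)+\tfrac8{39}\delta^2 .$$
The number $\pi_t(B)$ is an average of $G$, so it is at most $\max G$. It follows that $\max G\le\frac32\min G+\delta$. Thus $d(2T+T')\le\delta$. $\square$

### B.4. Proof of Theorem 3.2

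The upper bound follows from Theorem 3.1 and $\|f(X)-f(X')\|\le N\Delta(f)$. For the lower bound we use two facts.

**(F1)** The Markov property gives $S(T+T',\eta)\le S(T,\eta)\,S(T',\eta)$.

**(F2)** For every $T$, some counting query $f$ with values in $[0,T]$ and some secret pair satisfy
$$\mathbb E[f\mid s_i^a]-\mathbb E[f\mid s_i^b]\ge T\bar d(T).$$
This is trivial if $T\ge n$. Otherwise, choose $i$, $a$, $b$ and a direction that attain $\bar d(T)$. At each of the $T$ nearest times $t$ in that direction, let $A_t=\{y:P_{i,t}(a,y)>P_{i,t}(b,y)\}$. Each of these times contributes a total variation distance, which is at least $\bar d(T)$ by data processing.

We prove the lower bound in the form needed in Section 4: for every $\delta\in[0,1/16]$,
$$z:=\max_{f\text{ counting}}\Delta_{G,\delta}(f)\ge\tau_\delta/24 .\tag{6}$$
The theorem is the case $\delta=0$.

Counting queries take integer values, so $z$ is an integer. The query $\mathbf 1\{x_i=a\}$, for a non-constant $X_i$, shows that $z\ge1$.

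If a counting query has values in $[0,T]$, its conditional means under a secret pair differ by at most $z+\delta T$. By (F2), $\bar d(4z)\le\frac14+\frac1{16}<\frac13$. Hence $\bar d(16z)\le1/81$.

Next, take $s$, $x$, $I$ and $(A_t)$ as in the definition of $S(2z,\eta)$, and let $f=\sum_{t\in I}\mathbf 1\{X_t\in A_t\}$. For every $x'$,
$$P(f=2z\mid X_s=x)\le P(f\ge z\mid X_s=x')+\delta .$$
Average over $x'\sim\pi_s$, and apply Markov's inequality with $\mathbb Ef\le2z\eta$. This gives $S(2z,\eta)\le2\eta+\delta$. By (F1), $S(4z,\eta)\le(2\eta+\delta)^2$.

Lemma 3.2 with $c=2$, $T=4z$ and $T'=16z$ gives $\tau_\delta\le24z$. $\square$

### B.5. Proof of Corollary 3.1

Let $k_t(x,y)=P^t(x,y)/\pi(y)$ and $\psi(t)=\max_{x,y}|k_t(x,y)-1|$. The function $\psi$ is the same for $P$ and $P^*$. It is submultiplicative, because
$$k_{s+t}(x,y)-1=\sum_w\pi(w)\big(k_s(x,w)-1\big)\big(k_t(w,y)-1\big).$$
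Consider the stationary chain of length $n>3t_\infty$. For $m<n$, the condition $\psi(m)\le1/5$ implies $d(m)=0$, which in turn implies $\psi(m)\le1/2$. Hence $t_\infty\le\tau_0\le3t_\infty$.

For $i=1$ or $i=n$, the coupling of Appendix B.2 has at most $3\tau_0\le9t_\infty$ disagreements. Let $n\to\infty$ along a subsequence for which all finite-dimensional laws converge. The limit couples the infinite trajectories, and the bound holds on every finite set of times. This proves the upper bound.

Conversely, joining a forward and a backward coupling at time $i$ gives $\Delta_G(f)\le\kappa(P)+\kappa(P^*)$ for every counting query. Theorem 3.2 then gives the lower bound. $\square$

## C. The Relaxed Sensitivities (Section 4)

### C.1. Proof of Theorem 4.1

We again describe only the future of time $i$. Let $m_j=2^j\tau_*$ and $\delta_j=d(m_j)\le1/16$. We make attempts $j=0,1,\dots$. Each starts from a time $s$ and a pair of states $(x,x')$, initially $i$ and $(a,b)$.

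Let $t=s+m_j$. If $t>n$, complete the two paths independently and declare success. Otherwise, let $\nu=P_{s,t}(x,\cdot)$ and $\nu'=P_{s,t}(x',\cdot)$. We split these laws in the way familiar from approximate DP (cf. Kairouz et al., 2015).

The measures $\min(\nu,\frac32\nu')$ and $\min(\nu',\frac32\nu)$ agree within a factor $3/2$, and their masses lie in $[1-\delta_j,1]$. Their normalizations $\hat\nu$ and $\hat\nu'$ therefore agree within a factor $\frac32\cdot\frac{16}{15}<2$. They also satisfy $\nu\ge(1-\delta_j)\hat\nu$ and $\nu'\ge(1-\delta_j)\hat\nu'$.

- With probability $1-\delta_j$, declare success. Couple the paths from time $t$ onwards by Lemma 3.1, with initial laws $\hat\nu,\hat\nu'$ and $\ell=4\tau_*$. Proposition 2.1(3) provides the hypothesis.
- With probability $\delta_j$, draw $X_t$ from $(\nu-(1-\delta_j)\hat\nu)/\delta_j$ and $X'_t$ from the analogous law. Start attempt $j+1$ from time $t$.

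In both cases, draw the records strictly between $s$ and $t$ from their conditional laws given the endpoints. Backward induction on the finitely many attempts shows that each copy has the correct law.

If success occurs by attempt $j$, the number of disagreements after time $i$ is at most
$$m_0+\dots+m_j+(8\tau_*-1)=2m_j+7\tau_*-1 .$$
Now fix $\delta$, and let $j\ge1$ be the least positive index with $m_j\ge\tau_\delta$. Since $\tau_\delta\ge\tau_*$, we have $m_j\le2\tau_\delta$, so the count above is at most $11\tau_\delta-1$. The probability that attempts $0,\dots,j$ all fail is at most $\delta_0\delta_j\le\delta/16$.

Adding the past and the index $i$ gives $P(N>22\tau_\delta)\le\delta/8$. The construction does not depend on $\delta$. $\square$

### C.2. Proof of Theorem 4.2

The case $p=\infty$ is Theorem 3.2, so let $p<\infty$. The bounds on $\Delta_{G,\delta}$ follow from Theorem 4.1 and (6). Markov's inequality for $p$-th moments gives $\Delta_{G,\delta}(f)\le16\Delta_{W_p}(f)$, which proves the lower bound for $W_p$.

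For the upper bound, take the coupling of Theorem 4.1 and let $G=(\lceil N/(22\tau_\delta)\rceil-1)_+$. Since $\tau_{\delta^j}\le j\tau_\delta$, we have $P(G\ge j)\le\delta^j=16^{-jp}$ for $j\ge1$. Therefore
$$\|G\|_p\le\Big(\sum_{j\ge1}(j16^{-j})^p\Big)^{1/p}\le\sum_{j\ge1}j16^{-j}=\frac{16}{225}.$$
It follows that $\|N\|_p\le22\tau_\delta(1+\|G\|_p)\le24\tau_\delta$. $\square$

## D. Applications (Section 5)

The map $(P,Q)\mapsto e^{(\alpha-1)D_\alpha(P,Q)}$ is jointly convex. Let $\mathcal M_x$ be the output law of $\mathcal M$ on the dataset $x$. Then every coupling $(X,X')$ of $\mu_i^a$ and $\mu_i^b$ satisfies
$$D_\alpha\big(P(\mathcal M\mid s_i^a),P(\mathcal M\mid s_i^b)\big)\le\frac1{\alpha-1}\log\mathbb E\,e^{(\alpha-1)D_\alpha(\mathcal M_X,\mathcal M_{X'})} .\tag{7}$$

### D.1. Proof of Corollary 5.1

For item 1, average the group privacy inequality of DP over the coupling of Theorem 3.1 or Theorem 4.1.

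For zCDP, group privacy states that $D_\alpha(\mathcal M_X,\mathcal M_{X'})\le\alpha\rho N^2$ (Bun & Steinke, 2016). Item 2 follows from (7) and Theorem 3.1.

For item 3, use the coupling of Theorem 4.1. Put $\chi=\alpha(\alpha-1)\rho$ and $Z=\lceil N/(22\tau_*)\rceil$. Then $N\le22\tau_0$ almost surely, and $P(Z\ge j)\le16^{1-j}$ for $j\ge1$. In particular,
$$\chi N^2\le484\chi\tau_*\tau_0Z\le Z\log2.$$
Using $e^u\le1+ue^u$, the right side of (7) is at most
$$\alpha\rho\,\mathbb E[N^22^Z]\le484\,\alpha\rho\,\tau_*^2\sum_{j\ge1}j^22^j16^{1-j}\le484\cdot3.36\,\alpha\rho\,\tau_*^2\le(41\tau_*)^2\alpha\rho .\qquad\square$$

### D.2. Proof of Theorem 5.1

The mechanisms are $1/(2\sigma^2)$-zCDP, so both sufficient conditions follow from Corollary 5.1.

For necessity, suppose that all the mechanisms are $(\alpha,\alpha\rho)$-RPP at a given order $\alpha$. Put
$$K=\sigma\sqrt{2\rho},\qquad\beta=K/\sigma^2=2\rho/K,\qquad T=\lceil2K\rceil .$$
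The query $\mathbf 1\{x_i=a\}$, for a non-constant $X_i$, has divergence $\alpha/(2\sigma^2)$. Hence $K\ge1$ and $2K\le T\le3K$.

Fix a counting query $f$ and a time $i$. Let $M$ be the output, and define $\Phi_a(\lambda)=\lambda^{-1}\log\mathbb E[e^{\lambda f}\mid s_i^a]$. Hölder's inequality gives
$$\mathbb E[e^{(\alpha-1)\beta M}\mid s_i^a]\le e^{(\alpha-1)\rho}\;\mathbb E[e^{\alpha\beta M}\mid s_i^b]^{(\alpha-1)/\alpha}.$$
Insert the Gaussian moment generating function, take logarithms and divide by $(\alpha-1)\beta$. For all $a$ and $b$, we obtain
$$\Phi_a((\alpha-1)\beta)\le\Phi_b(\alpha\beta)+\rho/\beta+\beta\sigma^2/2=\Phi_b(\alpha\beta)+K .\tag{8}$$

Apply (8) to the query in (F2). Jensen's inequality bounds the left side below by $\mathbb E[f\mid s_i^a]$. Hoeffding's lemma gives $\Phi_b(\alpha\beta)\le\mathbb E[f\mid s_i^b]+\alpha\beta T^2/8$. Thus
$$\bar d(T)\le\frac KT+2\alpha\rho\cdot\frac{T}{8K}.\tag{9}$$
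Note that $K/T+T/(8K)\le3/4$ for $2K\le T\le3K$.

*Item 2.* Here $\alpha\rho=\varepsilon\le1/2$, so (9) gives $\bar d(T)\le3/4$. Since $(3/4)^{10}<1/16$, we get $\tau_*\le10T\le30K$.

*Item 1.* Now (8) and (9) hold for every $\alpha>1$. Letting $\alpha\to1$ in (9) gives $\bar d(T)\le3/4$.

Take a time $i$, a state $a$, an interval $I$ and sets $(A_t)$ as in the definition of $S(T,\eta)$. Let $f=\sum_{t\in I}\mathbf 1\{X_t\in A_t\}$. Since $0\le f\le T$ and $\mathbb Ef\le\eta T$, convexity gives $\mathbb Ee^{uf}\le1+\eta e^{uT}$ for $u>0$. For each $u$, the same bound therefore holds conditionally on some secret $s_i^b$.

Let $\lambda>0$, and choose $\alpha$ so that $(\alpha-1)\beta=\lambda$. Apply (8) with the state $b$ that corresponds to $u=\lambda+\beta$. Since $K\le T/2$ and $\beta T\le3$,
$$e^{\lambda T}P(f=T\mid s_i^a)\le e^{\lambda K}\big(1+\eta e^{(\lambda+\beta)T}\big)^{\lambda/(\lambda+\beta)}\le e^{\lambda T/2}\big(1+e^3\eta e^{\lambda T}\big).$$
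If $e^3\eta<1$, choose $\lambda$ with $e^{\lambda T}=1/(e^3\eta)$. This gives $S(T,\eta)\le2\sqrt{e^3\eta}$, a bound that is trivial when $e^3\eta\ge1$. By (F1), $S(4T,\eta)\le(4e^3\eta)^2$.

Finally, $\bar d(28T)\le(3/4)^{28}\le1/(39\cdot4e^3)$. Lemma 3.2 with $c=4e^3$ and $\delta=0$ gives $\tau_0\le8T+28T\le108K$. $\square$

### D.3. Proof of Proposition 5.1

Theorem 23 of Feldman et al. (2018) states that, for two datasets differing only at index $t$, the laws of $W_n$ satisfy $D_\alpha\le\alpha\rho_t$ for all $\alpha>1$, where
$$\rho_t=\frac{2L^2}{\sigma^2(n-t+1)}.$$

We also use the triangle-like inequality of Bun & Steinke (2016): for $k,\alpha>1$,
$$D_\alpha(P,R)\le\frac{k\alpha}{k\alpha-1}D_{\frac{k\alpha-1}{k-1}}(P,Q)+D_{k\alpha}(Q,R).$$
Suppose that $D_\alpha(P,Q)\le\alpha\rho$ and $D_\alpha(Q,R)\le\alpha\rho'$ at all orders. The choice $k=1+\sqrt{\rho/\rho'}$ gives $D_\alpha(P,R)\le\alpha(\sqrt\rho+\sqrt{\rho'})^2$ at all orders. Changing one record at a time, we obtain
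$$D_\alpha(\mathcal M_X,\mathcal M_{X'})\le\frac{2\alpha L^2}{\sigma^2}V^2,\qquad V=\sum_{t:X_t\ne X'_t}(n-t+1)^{-1/2}.$$

Take the coupling of Theorem 3.1 and let $u=n-i+1$. We always have $V\le2\sqrt N$, so $V^2\le24\tau_0$. There are two cases.

- If $(J+2)\tau_0\le u/2$, every disagreement has $n-t+1\ge u/2$. Hence $V^2\le72\tau_0^2/u$.
- Otherwise, $V^2\le24\tau_0\le48\tau_0^2(J+2)/u$.

In both cases $V^2\le48\tau_0^2(J+2)/u$, so $\mathbb EV^2\le192\tau_0^2/u$.

The hypothesis on $\sigma$ and the bound $V^2\le24\tau_0$ ensure that the exponent in (7) is at most $1$. Using $e^x\le1+2x$ on $[0,1]$, the right side of (7) is at most
$$\frac{4\alpha L^2}{\sigma^2}\,\mathbb EV^2\le\frac{768\,\alpha L^2\tau_0^2}{\sigma^2(n-i+1)}.\qquad\square$$
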